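# Offline Policy Selection in Deterministic Systems with Unknown Action Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Realizability and ordinary concentrability do not in general suffice for selecting among policies and critics from logged transitions. The hyperparameter-free selector BVFT therefore relies on a stronger coverage condition, which is vacuous in large, nearly deterministic simulators. We study a model of such simulators: arbitrary unknown deterministic dynamics, driven by a hidden discrete draw whose law given the action (the *channel*) is also unknown. Actions are finite, and the logging policy is known and has full support.

We give one selector that needs only realizability and ordinary concentrability, with no dependence on the number of states. It has $\tilde O(\epsilon^{-2})$ sample complexity when actions are overridden, at an unknown constant rate bounded away from one, by a fallback policy from a known finite class. It has the same rate for an arbitrary well-conditioned state-independent channel, provided each draw is sometimes strictly the best. Without this margin, we characterize the compact semialgebraic families of state-independent channels that permit critic selection from polynomially many samples. They are exactly those in which no two members can imitate each other.

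## 1 Introduction and Related Works

Offline reinforcement learning (RL) lacks an analogue of holdout validation. Zhang and Jiang [ZJ21] asked for a method of selecting among trained policies that has no hyperparameters of its own. They built one from the Batch Value-Function Tournament (BVFT) [XJ21] and tested it on Atari, Gym control, MuJoCo and Taxi.

Their theory and their experiments concern very different environments. The guarantee needs *pushforward* coverage: $P(s'|s,a)/\mu(s')$ must be bounded, so transitions must be diffuse. Most of the benchmarks are deterministic programs, sometimes made stochastic by corrupting the agent's action [MBT+18]. In such a program the pushforward coefficient grows with the number of states. Without the corruption, the squared temporal-difference (TD) error would be a valid loss. With it, that loss has the double-sampling bias [Bai95].

Later work has not closed this gap. In general MDPs, realizability and ordinary concentrability are insufficient [FKSX22, JRSW24]. LSTD-Tournament [LZA+25] attains a root-$n$ rate but needs well-conditioned moment matrices. Pairwise Bellman validation [vSK26] needs a coercivity condition or estimated occupancy ratios. Other remedies for double sampling use a helper function class [ASM08] or smooth dynamics [ZY20]. Structured noise has also been exploited when the dynamics lie in a known class [RZSD22]. We ask:

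<div align="center"><b>When can we select under realizability and ordinary concentrability, knowing neither the dynamics nor the noise?</b></div>

We answer this for deterministic systems driven by a hidden discrete draw, with finite actions and a known logging policy of full support. Our contributions are 3-fold:

1. **An unknown override rate (Theorem 3).** Suppose that with unknown probability $p\le\bar p<1$ the action is replaced by that of a fallback policy from a known finite class. This includes random actions, and sticky actions applied once per decision. Our selector, CORNER, needs $\tilde O(\epsilon^{-2})$ samples and time linear in the number of candidates. The guarantee of [ZJ21] is $\tilde O(\epsilon^{-4})$, under pushforward coverage and in quadratic time. Selection succeeds here even though no test can decide whether a single candidate satisfies the Bellman equation (Proposition 1).

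2. **An unstructured channel (Theorem 4).** The same rate holds for any well-conditioned channel that depends on the state through a known finite context. The condition is that, under some correct critic, each draw is sometimes strictly the best in each context. In this setting we also obtain selection among actor-critic pairs without a trade-off weight, and a pessimistic selector for partial state coverage (Corollary 5).

3. **An exact criterion (Theorem 6).** For a compact semialgebraic family of such context-dependent channels, critic selection has polynomial sample complexity if and only if no two members imitate each other. Otherwise it needs a number of samples exponential in the horizon.

For example, consider the actions *left*, *stay* and *right*. If both moves fail at the same unknown rate, selection is easy. If exactly one of them fails, at a known rate, and we do not know which, then no sample size suffices uniformly over systems.

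Several ingredients have precedents. Inverting a noise matrix is standard for noisy labels [PRM+17]. Our margin resembles separability in matrix factorization [DS03] and the identifiability conditions of [SBH13]. Comparing channels through their images of a cube comes from the comparison of experiments [Bla53, BR14]. The override model is used for robust control in [TEM19]. Our lower bound hides the reachable states among unreachable ones, as in [FKSX22], and amplifies the discrepancy over the horizon, as in [JRSW24].

## 2 Preliminaries

**Engines and Channels** The state space is finite but arbitrarily large. There are $A\ge2$ actions and $B\ge2$ *draws*. A *channel* $K$ assigns to each state a row-stochastic $A\times B$ matrix $K_s$ with no zero column. Taking action $a$ in state $s$ produces
$$b\sim K_s(a,\cdot),\qquad r=R(s,b)\in[0,1-\gamma],\qquad s'=F(s,b),$$
where $\gamma\in(0,1)$ is the discount factor. The *engine* $(R,F)$ is arbitrary and unknown, and $b$ is not observed. Returns lie in $[0,1]$. We write $J(\pi)$ for the expected return from the initial distribution $d_0$, and $d^\pi$ for the normalized discounted state-action occupancy.

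**Families of Channels** The selector knows only a family $\mathfrak K$ containing $K$. We use three notions.

- A family is *contextual* if its members depend on $s$ only through a known context $x(s)$ with $X$ possible values. We then write $K_x$ and regard $\mathfrak K$ as a subset of $\mathbb R^{XAB}$. State-independent channels have $X=1$.
- A family is *$\kappa$-conditioned* if all its matrices have full column rank and their pseudo-inverses $K_s^+$ have absolute row sums at most $\kappa$. Necessarily $\kappa\ge1$.
- An *override channel* has $B=A$ and $K_s=(1-p)I+p\mathbf 1\beta_s^\top$, for a constant $p$ and a fallback policy $\beta$. Those with $p\le\bar p$ are $\kappa$-conditioned for $\kappa=(1+\bar p)/(1-\bar p)$.

**Offline Data** We observe $n$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\mu$. The logging policy is known and satisfies $\mu(a|s)\ge1/C_A$. The concentrability coefficient of $\pi$ is $C^\pi=\|d^\pi/\mu\|_\infty$. The selector does not know it.

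**Policy Selection** The candidates are pairs $(\pi_i,Q_i)$, $i\le m$, with $Q_i\in[0,1]$, fixed independently of the data. The selector also receives their predicted returns $\hat J_i=\mathbb E_{d_0}[Q_i(s,\pi_i)]$. The Bellman error of pair $i$ is
$$\mathcal E_i=\mathbb E_\mu|Q_i-\mathcal T^{\pi_i}Q_i|,\qquad (\mathcal T^\pi Q)(s,a)=\mathbb E[r+\gamma Q(s',\pi)\mid s,a].$$
The pair is *exact* if $Q_i=Q^{\pi_i}$. Standard telescoping [XJ20] gives
$$|\hat J_i-J(\pi_i)|\le\frac{C^{\pi_i}\mathcal E_i}{1-\gamma},\qquad J(\pi^\star)-J(\pi_i)\le\frac{(C^{\pi^\star}+C^{\pi_i})\,\mathcal E_i}{1-\gamma},\tag{1}$$
where the second bound requires $\pi_i$ to be greedy for $Q_i$. Both follow from the identity $(1-\gamma)(J(\pi)-\mathbb E_{d_0}V)=\mathbb E_{d^\pi}[r+\gamma V(s')-V(s)]$ with $V=Q_i(\cdot,\pi_i)$.

It therefore suffices to find a pair with small $\mathcal E_i$, given that some pair is exact. This solves policy selection when $Q^\star$ is a candidate and the policies are greedy. It also solves *critic selection*, in which all $\pi_i$ equal one policy $\pi$, some $Q_i$ equals $Q^\pi$, and we want an index with $\hat J_i\approx J(\pi)$.

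## 3 Background: BVFT, the 1-sample Residual, and Imitation

BVFT averages TD errors over states on which two candidates take similar values. Its guarantee degrades with the pushforward coefficient. Under a $\kappa$-conditioned channel,
$$\|K_se_b\|_\infty\ge1/\kappa\quad\text{for every draw }b,\tag{2}$$
because $e_b=K_s^+K_se_b$. So every successor state has probability at least $1/\kappa$ under some action, and the pushforward coefficient is at least the number of distinct successors divided by $\kappa$.

The losses themselves can also fail. Take two actions and two draws, and let the draw equal the action with probability $3/4$. The numbers below are rewards or discounted successor values, in a common small unit. The data cover a terminal state and two equally likely groups of states.

- Episodes start in one half of the first group. These states pay 2 and terminate. The other half pay nothing and move to an unlogged state worth 2.
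- In the second group, the two draws pay nothing and lead to unlogged states worth 0 and 4.

A wrong critic values the three unlogged states at 0, 2 and 2. It predicts 1 on the first group and 2 on the second, so it misses half of the return although $C^\pi$ is constant. Its TD error has mean zero given the group and the action, so no test function of the candidates' values detects it. The squared TD error ("1-sample BR" in [ZJ21]) prefers it: it scores 1 and 0 on the two groups, against 0 and 3 for the true critic.

The underlying difficulty is that variation across states can look like noise. For a matrix $M$, call the points $Mh$ with $h\in\{0,1\}^B$ its *corners*. A corner lists the probability, under each action, of an event at a single state. Averaging over many states can give any point of $M[0,1]^B$.

**Definition.** A contextual channel $K$ *imitates* $M$ if $K_xv=M_xh$ for some context $x$, some $h\in\{0,1\}^B$, and some $v\in[0,1]^B\setminus\{0,1\}^B$. Two channels, equal or distinct, *interlock* if each imitates the other.

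**Proposition 1** (proof in Appendix B.2). *Suppose $K$ imitates $M$, and fix $\gamma$. There is $c>0$ such that, for every $n$, no test distinguishes the following cases with probability $2/3$ on all instances: the channel is $M$ and a given pair is exact; the channel is $K$ and that pair has Bellman error at least $c$.*

The identity channel imitates every contextual override channel with $0<p<1$. With $p$ unknown, a candidate thus cannot be validated by itself. Selection remains possible because imitation among override channels runs in one direction only.

## 4 CORNER with Automatic Noise Selection

**Forecasts** For pair $i$, let $q_i(s)=Q_i(s,\cdot)\in[0,1]^A$, and let $y_i(s)\in[0,1]^B$ have entries
$$y_i(s)_b=R(s,b)+\gamma Q_i(F(s,b),\pi_i).$$
Then $(\mathcal T^{\pi_i}Q_i)(s,\cdot)=K_sy_i(s)$. A tuple reveals one unlabelled entry of $y_i(s)$, namely $Y_i=r+\gamma Q_i(s',\pi_i)$. For a threshold $t\in[0,1]$, put $g=\mathbf 1[y_i(s)>t]\in\{0,1\}^B$. Then
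$$\Pr(Y_i>t\mid s,a)=(K_sg)_a,\qquad y_i(s)=\int_0^1g\,dt.$$

Assume that $\mathfrak K$ is $\kappa$-conditioned. If pair $i$ is exact, then $y_i(s)=K_s^+q_i(s)$. So a *hypothesis* $\alpha=(i,M)$, consisting of a pair and a channel, forecasts the whole distribution of its own TD target:
$$h=\mathbf 1[M_s^+q_i(s)>t],\qquad z=M_sh.$$

**Statistics** We compare the forecast $z$ with another channel $N$ through two distances:
$$\mathrm{out}(z,N_s)=\min_{v\in[0,1]^B}\|z-N_sv\|_\infty,\qquad \mathrm{cor}(z,N_s)=\min_{h'\in\{0,1\}^B}\|z-N_sh'\|_\infty.$$
Both lie in $[0,1]$ and are 1-Lipschitz in $z$. The first measures whether $N$ could produce the forecast on average over states. The second measures whether $N$ could produce it at a single state.

Each distance comes with a test direction in $\mathbb R^A$, with ties broken by a fixed rule.

- By linear programming duality, there is $\sigma_1$ with $\|\sigma_1\|_1\le1$ and $\sigma_1^\top(N_sv-z)\ge\mathrm{out}(z,N_s)$ for all $v\in[0,1]^B$.
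- Let $h'$ attain $\mathrm{cor}(z,N_s)$, and put $w_b=(1-2h'_b)\sum_a\mu(a|s)N_s(a,b)$. Set $\sigma_2=(N_s^+)^\top w$. Then $\|\sigma_2\|_1\le\kappa$.

With expectations over a tuple and an independent uniform $t$, define
$$\begin{aligned}
\mathsf{Fit}(\alpha)&=\mathbb E\Big|Q_i(s,a)-\int_0^1z_a\,dt\Big|,\\
\mathsf{Cal}_k(\alpha,N)&=\mathbb E\Big[\frac{(\sigma_k)_a}{\mu(a|s)}\big(\mathbf 1[Y_i>t]-z_a\big)\Big]=\mathbb E\big[\sigma_k^\top(K_sg-z)\big],\qquad k=1,2,\\
\mathsf{Out}(\alpha,N)&=\mathbb E[\mathrm{out}(z,N_s)],\qquad \mathsf{Cor}(\alpha,N)=\mathbb E[\mathrm{cor}(z,N_s)].
\end{aligned}$$
Hats denote averages over the data, with $t$ integrated exactly.

**The Selector** Let $\mathfrak N\subseteq\mathfrak K$ be the finite net specified in Appendix A. For a confidence level $\delta\in(0,1)$, put
$$\eta=\kappa C_A\sqrt{2\ln(10m|\mathfrak N|^2/\delta)/n}.$$
CORNER has three steps, in which all channels range over $\mathfrak N$.

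1. Call $\alpha$ *calibrated* if $\widehat{\mathsf{Fit}}(\alpha)\le2\eta$ and $\widehat{\mathsf{Cal}}_k(\alpha,N)\le2\eta$ for all $k$ and $N$.
2. Call $N$ *plausible* if it is the channel of some calibrated hypothesis and $\widehat{\mathsf{Out}}(\alpha,N)\le4\eta$ for every calibrated $\alpha$. A calibrated hypothesis with a plausible channel *survives*, and so does its pair.
3. Return the pair $\hat\imath$ of a surviving hypothesis that minimizes
$$\mathsf{loss}(\alpha)=\max_{N\text{ plausible}}\widehat{\mathsf{Cor}}(\alpha,N).$$

If nothing survives, return any pair. The selector uses no resolution, helper value class or concentrability bound.

Call pair $i$ *accurate* if $\mathcal E_i\le\eta_0$, where $\eta_0=\eta/(4B\kappa^2C_A)$. Exact pairs are accurate. The next proposition is the basis of all our upper bounds.

**Proposition 2.** *Suppose $K\in\mathfrak N$. With probability at least $1-\delta$, every statistic is within $\eta$ of its mean, and the following hold.*

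*(a) If $\mathcal E_i\le2\eta_0$, then $(i,K)$ is calibrated and its forecast has $\Pr(h\ne g)\le\eta/2$.*

*(b) Every calibrated $\alpha$ has $\widehat{\mathsf{Out}}(\alpha,K)\le4\eta$.*

*(c) Every calibrated $\alpha=(i,M)$ has $\mathcal E_i\le8\kappa\eta+2\kappa\,\widehat{\mathsf{Cor}}(\alpha,K)$.*

*Proof.* There are at most $5m|\mathfrak N|^2$ statistics, and their summands are bounded in absolute value by $\kappa C_A$. Hoeffding's inequality and a union bound give the first claim.

(a) We have $K_s^+q_i-y_i=K_s^+(q_i-K_sy_i)$ and $\mathbb E\|q_i-K_sy_i\|_\infty\le C_A\mathcal E_i$. Therefore
$$\mathbb E\|h-g\|_1\le\mathbb E\|K_s^+q_i-y_i\|_1\le B\kappa C_A\mathcal E_i\le\frac{\eta}{2\kappa}.$$
This bounds $\Pr(h\neq g)$. Since $z=K_sh$, it also gives $\mathsf{Cal}_k\le\kappa\,\mathbb E\|h-g\|_1\le\eta$ and $\mathsf{Fit}\le\mathcal E_i+\mathbb E\|h-g\|_1\le\eta$. The empirical versions are thus at most $2\eta$.

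(b) Take $N=K$ and $v=g$ in the definition of $\sigma_1$. This gives $\mathsf{Out}(\alpha,K)\le\mathsf{Cal}_1(\alpha,K)\le3\eta$.

(c) Take $N=K$ in the definition of $\sigma_2$. Since $(1-2h'_b)(g_b-h'_b)=|g_b-h'_b|$,
$$\sum_a\mu(a|s)\,|(K_s(g-h'))_a|\le w^\top(g-h')=\sigma_2^\top K_s(g-h')\le\sigma_2^\top(K_sg-z)+\kappa\,\mathrm{cor}(z,K_s).$$
Now decompose
$$q_i-K_sy_i=\Big(q_i-\int_0^1z\,dt\Big)+\int_0^1(z-K_sh')\,dt+\int_0^1K_s(h'-g)\,dt.$$
Taking absolute values and averaging over $\mu$ gives
$$\mathcal E_i\le\mathsf{Fit}(\alpha)+\mathsf{Cal}_2(\alpha,K)+(1+\kappa)\,\mathsf{Cor}(\alpha,K)\le6\eta+2\kappa\big(\widehat{\mathsf{Cor}}(\alpha,K)+\eta\big).\qquad\square$$

If some pair has $\mathcal E_i\le2\eta_0$, then (a) and (b) show that $K$ is plausible and that every such pair survives. Part (c) then gives
$$\mathcal E_{\hat\imath}\le8\kappa\eta+2\kappa\min_{\alpha\text{ survives}}\mathsf{loss}(\alpha).\tag{3}$$

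We prove each upper bound below on the event of Proposition 2, assuming $K\in\mathfrak N$ and allowing accurate pairs error $2\eta_0$. Appendix A transfers the result to any $K\in\mathfrak K$, adding at most $\eta$ to the error and $\delta$ to the failure probability.

**Theorem 3.** *Let $\mathfrak K$ consist of the override channels with $p\le\bar p<1$ whose fallback policy lies in a finite class $\mathfrak B$, or is an arbitrary state-independent distribution. If some pair is accurate, then with probability at least $1-2\delta$,*
$$\mathcal E_{\hat\imath}\le17\kappa^2\eta.$$

*Proof.* Let $M$ be a plausible channel with the smallest override rate $p$, and let $\alpha$ be a calibrated hypothesis with channel $M$. Then $\alpha$ survives. Let $N$ be any plausible channel, with rate $p'\ge p$. We claim that every corner $z=M_sh$ satisfies
$$\mathrm{cor}(z,N_s)\le\kappa\,\mathrm{out}(z,N_s).$$

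If $h$ is constant, then $z=N_sh$ and the left side is zero. Otherwise write $o=\mathrm{out}(z,N_s)$ and $v=N_s^{-1}z$. By the form of the two matrices, $v=\ell h+c\mathbf 1$ for some scalar $c$, where $\ell=(1-p)/(1-p')\ge1$. The vector $v$ is within $\kappa o$ of the cube and takes both values $c$ and $c+\ell$. Hence
$$-\kappa o\le c\le c+\ell-1\le\kappa o.$$
It follows that $\|z-N_sh\|_\infty\le\|v-h\|_\infty\le\kappa o$, which is the claim.

Since $N$ is plausible, averaging gives $\widehat{\mathsf{Cor}}(\alpha,N)\le4\kappa\eta$. So $\mathsf{loss}(\alpha)\le4\kappa\eta$, and (3) gives $\mathcal E_{\hat\imath}\le16\kappa^2\eta$. Appendix A adds at most $\eta$. $\square$

Suppose now that $Q^\star$ is a candidate, the policies are greedy, and all of them have $C^{\pi_i}\le C$. By (1), for a finite class $\mathfrak B$, CORNER returns an $\epsilon$-optimal policy from
$$n=\tilde O\left(\frac{\kappa^6C_A^2C^2\ln(m|\mathfrak B|/\delta)}{(1-\gamma)^2\epsilon^2}\right)$$
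tuples. The $n^{-1/2}$ rate for $\mathcal E_{\hat\imath}$ cannot be improved, since choosing between the critics of two nearby values of $p$ can amount to testing the bias of a coin.

Sticky actions correspond to a fallback policy that repeats the last executed action. It is enough that this action can be read from the state by one of finitely many decoders. With two actions and two draws, every invertible state-independent channel is an override channel after renaming the draws. Theorem 3 then covers every such channel with $|\det K|\ge1-\bar p$.

**Computation** The forecast $z$ is constant on at most $B+1$ intervals of $t$. CORNER computes $O(m|\mathfrak N|^2)$ averages, and none of them involves two candidates. Its running time is therefore linear in $m$.

## 5 Handling Noise of Unknown Form

Theorem 3 uses the fact that override channels are ordered by one number. General channels are not. With actions and draws (*left*, *stay*, *right*) and $0<p<1$, consider
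$$K=\begin{pmatrix}1-p&p&0\\0&1&0\\0&0&1\end{pmatrix},\qquad M=\begin{pmatrix}1&0&0\\0&1&0\\0&p&1-p\end{pmatrix}.\tag{4}$$
Here $Ke_1=M\big((1-p)e_1\big)$ and $Me_3=K\big((1-p)e_3\big)$, so the two channels interlock. We first show that a condition on one correct critic removes this obstacle. We then determine what is possible without it.

**Step 1: Letting a Correct Critic Expose the Channel** For a contextual family, define the *margin* of pair $i$ as
$$\min_{x,b}\ \mathbb E_\mu\Big[\mathbf 1[x(s)=x]\,\Big(y_i(s)_b-\max_{b'\ne b}y_i(s)_{b'}\Big)_+\Big].$$
For $Q^\star$, a positive margin means that in each context, each draw is strictly the best at some logged state. Nothing is required of the other candidates, and the selector does not need to know the margin.

**Theorem 4.** *Let $\mathfrak K$ be any $\kappa$-conditioned contextual family, for example the family of all such channels. Suppose some accurate pair has margin $\rho>0$. With probability at least $1-2\delta$, every accurate pair survives, and every surviving pair satisfies*
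$$\mathcal E_i\le\varepsilon:=75\kappa^3B\eta/\rho.$$

*Proof.* Survival follows from Proposition 2. Since $\mathcal E_i\le1$, we may assume $\eta\le\rho/(20\kappa)$. Let $\alpha^\star=(j,K)$, where $j$ is the accurate pair with margin $\rho$. Let $\alpha=(i,M)$ be any survivor.

First, $M$ can nearly produce each column of $K$. For $\alpha^\star$, the event $\{x(s)=x,\ g=e_b\}$ has probability at least $\rho$. By Proposition 2(a), the event $\{x(s)=x,\ h=e_b\}$ has probability at least $\rho/2$. Since $M$ is plausible, $\mathsf{Out}(\alpha^\star,M)\le5\eta$. Hence
$$\mathrm{out}(K_xe_b,M_x)\le\tau:=10\eta/\rho\le1/(2\kappa)\qquad\text{for all }x,b.$$
Fix $x$ and drop it from the notation. There is then a matrix $W\in[0,1]^{B\times B}$ such that every entry of $K-MW$ is at most $\tau$ in absolute value. By (2), and because $M$ is row-stochastic, every column of $W$ has an entry of size at least $1/\kappa-\tau\ge1/(2\kappa)$.

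Next, take a corner $z=Mh$, and let $v\in[0,1]^B$ attain $o=\mathrm{out}(z,K)$. Both $\|Mh-Kv\|_\infty$ and $\|M(\mathbf 1-h)-K(\mathbf 1-v)\|_\infty$ equal $o$. Replacing $K$ by $MW$ and applying $M^+$ gives
$$\|h-Wv\|_\infty\le\kappa(o+B\tau),\qquad\|(\mathbf 1-h)-W(\mathbf 1-v)\|_\infty\le\kappa(o+B\tau).$$
For each $b$, choose $b'$ with $W_{b'b}\ge1/(2\kappa)$. If $h_{b'}=0$, the first inequality and $W\ge0$ give $v_b\le2\kappa^2(o+B\tau)$. If $h_{b'}=1$, the second gives the same bound on $1-v_b$. Rounding $v$ therefore shows that
$$\mathrm{cor}(z,K)\le o+2\kappa^2(o+B\tau).$$

Average this over the forecasts of $\alpha$ and use Proposition 2(b). We get $\widehat{\mathsf{Cor}}(\alpha,K)\le12\kappa^2\eta+20\kappa^2B\eta/\rho$. Proposition 2(c) gives $\mathcal E_i\le72\kappa^3B\eta/\rho$, and Appendix A adds at most $\eta$. $\square$

**Step 2: Poor Critics and Poor Coverage** Theorem 4 provides a filter that keeps all exact pairs and discards all pairs with large error. This addresses, within our model, two problems raised in [ZJ21]. Their rule for ranking actor-critic pairs has a weight that must be tuned, and they ask for a pessimistic selector.

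**Corollary 5.** *Under the assumptions of Theorem 4, and on its event, the following hold.*

*(a) Let $\hat\pi$ be the policy of the surviving pair with the largest $\hat J_i$. For every exact pair $j$,*
$$J(\hat\pi)\ge J(\pi_j)-C^{\hat\pi}\varepsilon/(1-\gamma).$$

*(b) Suppose each candidate policy occurs in at least one exact pair. Score it by the smallest $\hat J_i$ among its surviving pairs, and let $\hat\pi$ have the highest score. For every candidate policy $\pi$,*
$$J(\hat\pi)\ge J(\pi)-C^{\pi}\varepsilon/(1-\gamma).$$

*Proof.* Exact pairs survive and have $\hat J_j=J(\pi_j)$, so (a) follows from (1). In (b), the score of each $\pi$ is at most $J(\pi)$, and by (1) it is at least $J(\pi)-C^\pi\varepsilon/(1-\gamma)$. $\square$

Part (b) uses the version-space pessimism of [XCJ+21]. It needs neither Bellman completeness nor a density-ratio class, and it requires state coverage only of the comparator.

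**Step 3: Dropping the Margin** Without a margin, interlocking is the only obstacle. Recall that a set is semialgebraic if it is a finite Boolean combination of solution sets of polynomial inequalities.

**Theorem 6** (proof in Appendix B). *Let $\mathfrak K$ be a compact semialgebraic contextual family.*

*(a) Suppose no two members of $\mathfrak K$, equal or distinct, interlock. Then $\mathfrak K$ is $\kappa$-conditioned for some $\kappa$. There are $c_0,\theta_0>0$, depending only on $\mathfrak K$, such that whenever some pair is accurate, CORNER achieves $\mathcal E_{\hat\imath}\le c_0\eta^{\theta_0}$ with probability at least $1-2\delta$.*

*(b) Suppose $K,M\in\mathfrak K$ interlock. There is $c_1>0$ such that the following holds for all large $T$, all $n\le e^{c_1T}/8$, and every selector. There is a critic-selection instance with channel $K$ or $M$, two critics, uniform logging, $\gamma=1-1/T$ and $C^\pi=O(T^2)$, on which*
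$$\Pr\big(|\hat J_{\hat\imath}-J(\pi)|\ge1/(10T)\big)\ge3/8.$$
*For the two channels in (4), this holds for every $n$.*

*Consequently, critic selection to accuracy $\epsilon$ has sample complexity polynomial in $C^\pi$, $C_A$, $1/(1-\gamma)$, $1/\epsilon$ and $\ln(m/\delta)$, uniformly over engines and state spaces, if and only if no two members of $\mathfrak K$ interlock.*

When the interlocking channels have full column rank, the lower bound also applies to choosing between two policies, each of which has an exact critic in the list (Appendix B.2).

A channel without full column rank interlocks with itself. The rank condition of Section 4 is therefore necessary even when the channel is known. In particular, when there are more draws than actions, no polynomial guarantee holds over all engines.

## 6 Discussion and Conclusion

In deterministic systems with hidden action noise, realizability and ordinary concentrability can suffice even when the noise is unknown. Each candidate forecasts the distribution of its own TD targets, and the calibrated forecasts jointly constrain the channel. For the families in Theorem 6, this approach succeeds with polynomially many samples whenever any method does. The following limitations remain.

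**Applicability** We need finite actions and a known logging policy. The results do not cover continuous torque noise, or stickiness applied at each frame of a skipped sequence. The channel family is a modelling assumption, although in Theorem 4 it specifies only the contexts, $B$ and $\kappa$. We have not run experiments.

**Misspecification** All upper bounds remain valid when $\eta$ is increased, which admits less accurate candidates. CORNER does not adapt to an unknown, larger approximation error.

**Computational Complexity** The net is exponential in the number of channel parameters, and a direct search for the nearest corner is exponential in $B$. An efficient version of Theorem 4 is open.

**Rates and Data** We have not optimized the powers of $\kappa$ or determined the best exponent $\theta_0$. The lower bound concerns independent tuples and critics for $Q^\pi$. The criterion may differ for trajectory data or for selecting $Q^\star$.

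## A Algorithm Details

**The Net** Put $\zeta=\delta/(2nB\kappa)$. Choose $\mathfrak N\subseteq\mathfrak K$ so that every $K\in\mathfrak K$ has a neighbor $K^\circ\in\mathfrak N$ with $\|K_s(a,\cdot)-K^\circ_s(a,\cdot)\|_1\le\zeta$ for all $s,a$.

- For a contextual family, divide the parameter space into cubes of side $\zeta/B$ and keep one member from each occupied cube. Then $\ln|\mathfrak N|\le XAB\ln(1+B/\zeta)$.
- For override channels with a finite class $\mathfrak B$, use a grid of spacing $\zeta/2$ for $p$. Then $|\mathfrak N|\le|\mathfrak B|(1+2/\zeta)$.

**Channels Outside the Net** Replace $K$ by $K^\circ$, keeping the engine, $\mu$ and the candidates. The law of the data moves by at most $n\zeta\le\delta$ in total variation. Each $\mathcal E_i$ moves by at most $\zeta$, and margins do not change.

Since $\eta\ge2\kappa C_A/\sqrt n$, we have $\zeta\le\eta_0\le\eta$. A pair that is accurate under $K$ therefore has error at most $2\eta_0$ under $K^\circ$. Any guarantee proved for $K^\circ$ thus holds for $K$, with additional error at most $\eta$ and additional failure probability at most $\delta$.

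## B Proofs

### B.1 Proof of Theorem 6(a)

We use the Łojasiewicz inequality [BCR98, Corollary 2.6.7]. It states that if $f$ and $f'$ are continuous semialgebraic functions on a compact semialgebraic set, and $f$ vanishes wherever $f'$ does, then $|f|\le c|f'|^\theta$ for some $c>0$ and $\theta\in(0,1]$.

We also need a version, for two relations, of the fact that every tournament has a king [Lan53]. Its proof uses a maximal lottery [Fis84].

**Lemma 7.** *Let $\preceq_1$ and $\preceq_2$ be reflexive relations on a nonempty finite set, under each of which any two elements are comparable. There is an element $M$ such that for every $N$, some $M'$ satisfies $M\preceq_1M'\preceq_2N$.*

*Proof.* The zero-sum game with payoff $\mathbf 1[M'\preceq_2N]-\mathbf 1[N\preceq_2M']$ is symmetric and has value zero. By comparability, an optimal mixed strategy $\xi$ satisfies $\xi\{M':M'\preceq_2N\}\ge1/2$ for every $N$.

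For independent $M,M'\sim\xi$, comparability and reflexivity give $2\Pr(M\preceq_1M')\ge1+\Pr(M=M')>1$. So some $M$ has $\xi\{M':M\preceq_1M'\}>1/2$. For this $M$ and any $N$, the two sets intersect. $\square$

**Conditioning** Suppose $K_xw=0$ for some $w\ne0$. Put $h=\mathbf 1[w<0]$ and $v=h+\tau w$ for a small $\tau>0$. Then $v$ is a non-binary point of the cube and $K_xv=K_xh$, so $K$ interlocks with itself. Hence all matrices in $\mathfrak K$ have full column rank. The pseudo-inverse is continuous on such matrices, so compactness gives a finite $\kappa$.

**Comparability** Fix contexts $x,x'$ and binary vectors $h,h'$. On $\mathfrak K^2$, define the continuous semialgebraic functions
$$\begin{aligned}
f(M,N)&=\min\{\mathrm{cor}(M_xh,N_x),\ \mathrm{cor}(N_{x'}h',M_{x'})\},\\
f'(M,N)&=\max\{\mathrm{out}(M_xh,N_x),\ \mathrm{out}(N_{x'}h',M_{x'})\}.
\end{aligned}$$
If $f'=0$ and $f>0$, then $M$ and $N$ interlock. So the Łojasiewicz inequality applies. There are finitely many choices of $(x,x',h,h')$, and $f'\le1$, so one pair $c\ge1$, $\theta\in(0,1]$ serves for all of them.

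For $u>0$, write $M\preceq^uN$ if for every context $x$ and every corner $z$ of $M_x$,
$$\mathrm{out}(z,N_x)\le\sqrt u\quad\Longrightarrow\quad\mathrm{cor}(z,N_x)\le cu^{\theta/2}.$$
This relation is reflexive. Any two members are comparable, since failures in both directions would give $f'\le\sqrt u$ and $f>cu^{\theta/2}$.

Suppose $M\preceq^uN$. Because $\mathrm{cor}\le1$, every corner of $M_x$ satisfies $\mathrm{cor}\le cu^{\theta/2}+\mathrm{out}/\sqrt u$. Thus, for any distribution over contexts $x$ and corners $z$ of $M_x$,
$$\mathbb E\,\mathrm{out}(z,N_x)\le u\quad\Longrightarrow\quad\mathbb E\,\mathrm{cor}(z,N_x)\le\Phi(u):=(c+1)u^{\theta/2}.\tag{5}$$
For $u>1$ the conclusion is immediate from $\mathrm{cor}\le1$.

**A Survivor with Small Loss** Put $u_1=4\eta$ and $u_2=u_1+\Phi(u_1)$. Apply Lemma 7 to the plausible channels, with the relations $\preceq^{u_1}$ and $\preceq^{u_2}$. Let $M$ be the resulting channel, and let $\alpha$ be a survivor with channel $M$.

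Given a plausible $N$, choose a plausible $M'$ with $M\preceq^{u_1}M'\preceq^{u_2}N$. All averages below are empirical. Round each forecast $z$ of $\alpha$ to its nearest corner $z'$ of $M'$.

Since $M'$ is plausible, (5) bounds the average of $\|z-z'\|_\infty$ by $\Phi(u_1)$. Since $N$ is plausible, the average of $\mathrm{out}(z',N_s)$ is then at most $u_2$. A second use of (5) bounds the average of $\mathrm{cor}(z',N_s)$ by $\Phi(u_2)$. Therefore, for $\eta\le1$,
$$\mathsf{loss}(\alpha)\le\Phi(u_1)+\Phi(u_2)=O(\eta^{\theta^2/4}).$$
Equation (3) and Appendix A complete the proof with $\theta_0=\theta^2/4$. The case $\eta>1$ is trivial. $\square$

### B.2 Proofs of Proposition 1 and Theorem 6(b)

In the following constructions, a state consists of a *node* and an index $u\in\{1,\dots,U\}$. The engine preserves $u$. Contexts, policies and critics depend on the node only. Under $\mu$, the index and the action are uniform and independent of the node and of each other.

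We hide the index by relabelling the copies of each node with an independent uniform permutation. A lower bound on average over these permutations holds for at least one of them.

**Lemma 8.** *Suppose that in two such environments, the laws of (node, action, reward, next node) are within $\Delta$ in total variation. Then the laws of the $n$ tuples, averaged over relabellings, are within $n\Delta+n^2/U$.*

*Proof.* We may assume $U\ge n$. The sampled indices are distinct except with probability at most $n^2/(2U)$. When they are distinct, the labels can be generated from the node-level record alone. At each node, assign distinct uniform labels to the tuples that touch it. So each data law is within $n^2/(2U)$ of the same randomization of its node-level record. The two records have laws within $n\Delta$. $\square$

**Trials** A *trial with vector* $v\in[0,1]^B$ declares draw $b$ a success at index $u$ if $u\le v_bU$. Under a channel matrix $N$ and action $a$, the success probability has three properties.

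1. If $v$ is binary, it equals $(Nv)_a$ at every index.
2. Its average over indices is within $1/U$ of $(Nv)_a$.
3. Let $\nu<1$ bound all coordinates of $v$ that are less than one. At every index $u>\nu U$, it equals $(N\lfloor v\rfloor)_a$.

If $v$ is not binary, then $(N\lfloor v\rfloor)_a<(Nv)_a$ for some action $a$, because $N$ has no zero column.

**Proof of Proposition 1** Let $z=K_xv=M_xh$. Log a single node with context $x$. It runs a trial, pays $1-\gamma$ on success and nothing on failure, and then terminates. The critic predicts $(1-\gamma)z$ there and zero at the terminal node.

With channel $M$ and vector $h$, the critic is exact. With channel $K$ and vector $v$, property 3 shows that its Bellman error is at least a positive constant independent of $U$. By property 2 and Lemma 8, the distance between the two data laws tends to zero as $U\to\infty$. $\square$

**Proof of Theorem 6(b)** Interlocking provides binary vectors $h^1,h^2$ and non-binary vectors $v^1,v^2$ with
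$$z^1=K_{x_1}h^1=M_{x_1}v^1,\qquad z^2=M_{x_2}h^2=K_{x_2}v^2.$$
Choose actions $a_1,a_2$ and $\omega>0$ such that
$$(M_{x_1}\lfloor v^1\rfloor)_{a_1}\le z^1_{a_1}-2\omega,\qquad(K_{x_2}\lfloor v^2\rfloor)_{a_2}\le z^2_{a_2}-2\omega.$$
Let $\nu<1$ be the largest coordinate of $v^1$ or $v^2$ that is less than one. Put $\lambda=e^{-2\omega^2T}$. We describe rewards in $[0,1]$ and multiply them by $1-\gamma=1/T$ at the end.

*Nodes.* There are two phases $j\in\{1,2\}$, followed by a goal node and an absorbing end node with zero reward. The node $(j,l,k)$, for $0\le k\le l\le T$, has context $x_j$ and records $k$ successes in $l$ trials.

- For $l<T$, the node runs another trial, updates the counts, and pays nothing.
- At $l=T$, the phase is *passed* if $k\ge T(z^j_{a_j}-\omega)$. Passing pays nothing. It leads to $(2,0,0)$ from phase 1 and to the goal from phase 2.
- Failing phase $j$ pays $r_j$, chosen below, and leads to the end node.
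- The goal pays $\chi\in\{0,1\}$ and leads to the end node.

The policy $\pi$ plays $a_j$ in phase $j$ and any fixed action elsewhere.

*Critics.* Let $Q_\chi$ and $V_\chi$ be the value functions of $\pi$ in the MDP on nodes in which a phase-$j$ trial succeeds with probability $z^j_a$. Set $r_2=\gamma$, and then $r_1=\gamma V_0(2,0,0)$. By backward induction on $l$,
$$V_1(2,l,k)\ \text{ and }\ V_0(1,l,k)\ \text{ do not depend on }k.\tag{6}$$
By Hoeffding's inequality, each phase of this MDP is passed with probability at least $1-\lambda$. So for large $T$,
$$G:=V_1(1,0,0)-V_0(1,0,0)\ge\gamma^{2T+2}(1-\lambda)^2\ge1/10.$$

*Environments.* The two environments are as follows.

| Channel | Trial vector in phase 1 | Trial vector in phase 2 | Goal reward $\chi$ |
|---|---|---|---|
| $K$ | $h^1$ | $v^2$ | 1 |
| $M$ | $v^1$ | $h^2$ | 0 |

In each, $Q_\chi$ satisfies the Bellman equation at every state and action. In the phase with a binary vector, this follows from property 1. In the other phase, success and failure have equal value by (6). All remaining transitions agree with the MDP on nodes. Hence $Q_\chi=Q^\pi$.

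*Coverage.* Let $d_0$ be uniform on the copies of $(1,0,0)$ with $u>\nu U$. At these indices, property 3 shows that trials in the non-binary phase succeed under $\pi$ with probability at most $z^j_{a_j}-2\omega$. By Hoeffding's inequality, the goal is reached with probability at most $\lambda$.

Let $\mu$ put mass $\lambda$ on the goal and spread the rest evenly over the other $O(T^2)$ nodes. Every state has occupancy at most $1/((1-\nu)U)$, and every goal state has occupancy at most $\lambda/((1-\nu)U)$. Therefore $C^\pi=O(AT^2/(1-\nu))=O(T^2)$.

*Indistinguishability.* The two node-level laws differ only through the goal reward and the rounding in property 2. They are thus within $\lambda+1/U$. For $n\le1/(8\lambda)$ and large $U$, Lemma 8 puts the data laws within $1/4$. All other inputs to the selector agree.

So in one of the environments, the selector returns the wrong critic with probability at least $3/8$. After rescaling, that critic's predicted return is off by $G/T\ge1/(10T)$. This proves the claim with $c_1=2\omega^2$.

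For the channels in (4), we have $\lfloor v^1\rfloor=\lfloor v^2\rfloor=0$. The goal is then unreachable from $d_0$, and $\mu$ can give it no mass. The node-level laws are within $1/U$, so the argument applies to every $n$. $\square$

**Extension to Two Policies** Suppose $K$ and $M$ have full column rank. Then $z^j$ is not a constant vector, since otherwise $h^j$ and $v^j$ would both equal the same constant vector.

Add two start nodes, and let $d_0$ be uniform on their copies with $u>\nu U$. Start node $j$ has context $x_j$ and runs one phase-$j$ trial. Success pays nothing and leads to $(1,0,0)$. Failure ends the episode, paying $\gamma V_0(1,0,0)$ if $j=1$ and $\gamma V_1(1,0,0)$ if $j=2$. Wherever a non-binary vector is used, the two outcomes again have equal true value. The realizability, coverage and indistinguishability arguments therefore apply unchanged.

Let $\pi_+$ maximize $z^j_a$ at start node $j$, let $\pi_-$ minimize it, and let both follow $\pi$ afterwards. Both have the exact critic $Q_\chi$. Under $K$, the policy $\pi_+$ is better by
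$$\frac{\gamma G}{2T}\big(\max_az^1_a-\min_az^1_a\big).$$
Under $M$, the policy $\pi_-$ is better by the same expression with $z^2$ in place of $z^1$. At the sample sizes of Theorem 6(b), every rule for choosing between them thus has regret $\Omega(1/T)$ with probability at least $3/8$ on some instance.
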